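# Representation Learning for Bounded-Degree Networked MDPs with Sample Complexity Independent of the Number of Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for spectral critics in networked multi-agent reinforcement learning take the features of the local dynamics as given. We show that the features can be learned, together with a globally near-optimal policy, from a number of episodes that does not depend on the number of agents. We assume known rewards and initial law, and neighborhoods of size at most $D$. Each local transition kernel is linear, up to an inverse-polynomial error, in unknown $d$-dimensional features from a known class of log-size $p$. The next-state measures are arbitrary. Then $\widetilde O((dA)^{2D}d^2pH^5W^4\epsilon^{-4})$ episodes of length $H$ yield a policy that is $\epsilon$-optimal per agent. Here $W$ measures the influence of one agent and is bounded in terms of the degree, horizon, and policy radius. The benchmark is either the centralized optimum with at most $A$ actions per agent, or the best product of local policies with action densities at most $A$, drawn from classes of log-size $p$. No excitation, decay, or smoothness condition is required. The result extends to parametric regression classes that can predict every bounded statistic of an agent's next state. For Gaussian networks with finite actions and bounded drifts from known finite classes, random play suffices, and an unknown graph costs a polylogarithmic factor in the number of agents. The main tool represents an expectation under a product measure as the value of a zero-sum game whose payoff is a sum of one-agent regressions. These guarantees are statistical: training is centralized and takes exponential time.

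## I. Introduction

In a networked Markov decision process (MDP), each of $n$ agents has a reward and a next state that depend only on its neighbors. For continuous states, the present theory builds critics from spectral features of the transition kernel on a multi-hop neighborhood [1], [2]. Wang, Dai, Yu, and Ren [1] analyze this construction for known drift and Gaussian noise. They obtain stationarity up to a residual, under excitation, decay, and smoothness conditions. Their approximation constants are exponential in the neighborhood size, and they prove that conditioning must worsen as features are added.

We ask what remains possible when the features are unknown and the goal is a global optimum. There are two obstacles.

First, linear estimates of a kernel are signed, like the approximant in [1]. A product of $n$ such estimates can have exponentially large mass. Fitting probability kernels avoids this, but requires a model class for the next-state densities.

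Second, without such a class, features must be tested against the functions they have to predict. These are one-agent slices of a value function of the whole network, and each agent faces exponentially many of them. A sample whose size is independent of $n$ cannot be expected to make every agent accurate on every slice.

We remove both obstacles with a game that never multiplies signed estimates and needs only the *sum* of the agents' prediction errors to be small.

### A. Related Work

*Localized policy optimization.* Truncated tabular critics were developed in [3], [4], and spectral critics in [1], [2]. Zhang et al. [5] approach the global optimum in entropy-regularized finite models. Wang et al. [6] train local neural critics and bound the policy gap above an error floor, assuming gradient domination. These methods are distributed and computationally far cheaper than ours.

*Factored and low-rank MDPs.* Factored MDPs with tabular factors go back to Kearns and Koller [7]. Sun et al. [8] show that learners restricted to value-function information can need exponentially many samples in them. Our learner recombines raw states, so it is not restricted in that way. Low-rank MDPs are learnable with known features [9], with classes for both features and emissions [10], and with a feature class alone [11], [12]. Applied to a network, those results involve the rank of the joint kernel, which can be $d^n$.

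The closest work is that of Ni et al. [13], who learn equilibria of factored low-rank Markov games. Their factored algorithm is model-based, and its episode count grows as $n^4$ and $d^{2(D+1)^2}$. For the cooperative objective, we remove the emission class and the dependence on $n$. We pay with a worse dependence on $\epsilon$ and with the factor $W^4$.

*Estimation and exploration tools.* Our game is inspired by the doubly robust saddle functions of Jiang and Huang [14], whose players choose importance weights and value functions. Here both players choose network states, and the payoff comes from a hybrid argument over agents. Its correction term is a martingale penalty of the kind used in [15]. The feature test adapts the excess-loss criterion of [11]. We also use elliptical bonuses [9], optimism over surviving hypotheses [16], the coverability argument of [17], barycentric spanners [18], maximal-volume approximation [19], and Lipschitz envelopes [20].

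### B. Contributions

1. *From a product expectation to a sum of regressions.* The expectation of a bounded-difference function is the value of a game whose payoff is additive in the local kernels. The game can be restricted to recombinations of sampled states (Theorem 1).
2. *From regressions to learned features.* One aggregate test retains the true features and controls the critic error of every candidate that passes, with no conditioning constant (Theorem 2).
3. *From learned features to global optimality.* Optimistic exploration finds a near-optimal policy with an episode count independent of $n$ (Theorem 4). This extends to nonlinear regression classes (Corollary 1). Gaussian networks need neither adaptive exploration nor a known graph (Theorem 5).

*Scope.* An episode reveals the states of all agents, and error is measured per agent. The bounds are exponential in the degree, and we do not claim that their exponents are optimal. Only the local benchmark gives decentralized execution. The centralized benchmark contains bounded-degree Max-Cut, so computational hardness is present even with a known model. We report no experiments.

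**Table I. Closest analyses.**

| Work | Representation | Further premises | Guarantee |
|---|---|---|---|
| [1] | Known multi-hop features | Excitation, decay, smoothness | Stationarity plus residual |
| [6] | Trained neural critic | Decay, smoothness, gradient domination | Policy gap plus floor |
| [13] | Learned local features | Emission class | Equilibrium, $n^4$ episodes |
| This paper | Learned one-hop features | Sets A–C below | Global near-optimality, episodes independent of $n$ |

Section II states the model. Section III discusses the features, and Section IV introduces the game. Section V gives the algorithm and critic bound, and Section VI the sample complexity. Longer proofs are in the appendices.

## II. Preliminaries

### A. Notation

For a finite signed measure $\nu$, write $\nu g=\int g\,d\nu$ and let $\|\nu\|$ be the total mass of $|\nu|$. Vectors carry the Euclidean norm. $\operatorname{Ham}$ counts the coordinates in which two $n$-tuples differ.

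A measurable function $F$ on a product of $n$ spaces has *differences at most $W$* if changing one coordinate changes $F$ by at most $W$. For product probability measures, coupling then gives
$$|PF-P'F|\le \tfrac W2\sum_i\|P_i-P_i'\|. \tag{1}$$

For a finite matrix $T$, let $\operatorname{val}T=\max_\omega\min_y\sum_x\omega(x)T(x,y)$, where $\omega$ ranges over probability vectors. This value is $1$-Lipschitz in the largest absolute entry.

The graph is undirected, and $\mathcal N^t(U)$ is the set of agents within distance $t$ of $U$. Put $\mathcal N_i=\mathcal N^1(\{i\})$, $D_t=\max_i|\mathcal N^t(\{i\})|$, and $D=D_1$. The symbol $\widetilde O$ hides polylogarithmic factors in the displayed parameters and $1/\delta$. It hides no other dependence on $n$.

We use three standard facts.

- **Azuma–Hoeffding** [21]. If martingale differences lie conditionally in intervals of lengths $c_k$, their sum exceeds $t$ with probability at most $\exp(-2t^2/\sum_kc_k^2)$.
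- **Matrix Chernoff** [22]. Suppose independent positive semidefinite $k\times k$ matrices have norms at most $R$ and their sum has mean $I$. Then the sum dominates $I/2$ with probability at least $1-ke^{-1/(8R)}$.
- **John's theorem** [23]. A symmetric convex body in $\mathbb R^k$ has a linear image lying between the centered balls of radii $k^{-1/2}$ and $1$.

### B. Networked model and problem statement

Local state and action spaces $\mathcal S_i,\mathcal A_i$ are standard Borel. Write $z=(s,a)$ for the joint state and action, and $z_U$ for its restriction to $U$. An episode starts from $s_0\sim\mu_0$. For $\gamma\in(0,1]$, the objective is
$$J(\pi)=\mathbb E_\pi\sum_{h=0}^{H-1}\gamma^h r(z_h),\qquad r=\sum_{i=1}^n r_i .$$
We seek $\hat\pi$ with $J^*-J(\hat\pi)\le n\epsilon$, where $J^*$ is the benchmark value defined below. We write $(PF)(z)=\int F(s')P(ds'\mid z)$, and define $P_ig$ in the same way.

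### C. Assumptions

**Set A (Model and representation).**

- (A1) $P(\cdot\mid z)=\prod_iP_i(\cdot\mid z)$. The kernel $P_i$ and the known measurable reward $r_i\in[0,1]$ depend only on $z_{\mathcal N_i}$.
- (A2) Agent $i$ has a known class $\Phi_i$ of bounded measurable maps from $z_{\mathcal N_i}$ to $\mathbb R^d$, with $\log|\Phi_i|\le p$ and $p\ge1$. For some unknown $\phi_i^*\in\Phi_i$ and an unknown vector $\mu_i$ of finite signed measures,
$$\sup_z\|P_i(\cdot\mid z)-\langle\phi_i^*(z),\mu_i\rangle\|\le\zeta .$$

**Set B (Benchmark).** Let $A\ge2$. Either (B1) or (B2) holds, together with (B3).

- (B1) $|\mathcal A_i|\le A$, and $J^*$ is the optimum over all centralized history-dependent policies. In constants, set $\kappa_\pi=0$.
- (B2) $J^*$ is the optimum over a known product class $\Pi=\prod_i\Pi_i$ with $\log|\Pi_i|\le p$. Each $\pi_i\in\Pi_i$ observes states within distance $\kappa_\pi$ of $i$. It has density at most $A$ with respect to a fixed probability measure on $\mathcal A_i$. Actions may be continuous.
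- (B3) A number $L$ is known such that the optimal value functions $V_h^*$ have differences at most $L$. Under (B2), these are the value functions of one best member of $\Pi$.

Set
$$W=D_{\kappa_\pi+1}(1+L).$$
Lemma 4 shows that (B3) always holds with an explicit $L$.

**Set C (Sampling).** The law $\mu_0$ is known. The learner can run independent episodes with policies of its choice, but cannot set states.

## III. Spectral Representation Framework

The first lemma shows that no scaling assumption on the features is needed.

**Lemma 1 (Normalization).** Suppose $N\ge4$ and $\zeta\le N^{-1/2}$. Each candidate can be transformed, without data, so that it takes at most $(5\sqrt{dN})^d$ values, all in the unit ball. After this transformation, (A2) holds with error $\bar\zeta=2N^{-1/2}$, and $\|\langle v,\mu_i\rangle\|\le2\sqrt d\,\|v\|$ for all $v$.

The next two lemmas give sources of features.

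**Lemma 2 (Regression classes).** Let $\mathcal F_i$ be a set of at most $e^d$ bounded measurable functions of $z_{\mathcal N_i}$. Suppose that, for every measurable $g$ with $|g|\le1$, the function $P_ig$ is uniformly within $\tau>0$ of a member of $\mathcal F_i$. Then (A2) holds with $\Phi_i=\mathcal F_i^d$, $p=d^2$, and $\zeta=8d\tau$.

**Lemma 3 (Gaussian kernels).** Suppose
$$s_i'\sim O_i(\cdot\mid f_i(z)+\sigma\varepsilon_i),\qquad \varepsilon_i\sim N(0,I_{d_S}),\qquad \|f_i\|\le B_f, \tag{2}$$
where $O_i$ is any Markov kernel. Put $\vartheta=B_f/\sigma$. The monomials of degree at most $R$ in $f_i/\sigma$ are features with $d\le(R+1)^{d_S}$ and $\zeta\le 2^{-R/2}e^{\vartheta^2}$.

The dynamics of [1] correspond to the identity channel $O_i$. Clipping, quantization, and additional noise are also covered.

Even with known features, one cannot in general extrapolate by first fitting a probability kernel.

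**Proposition 1 (Obstruction to probability-valued estimates).** For every $N$, there is a family of one-agent kernels with common features $\phi(z_k)=(1,k/4)$, $k=0,1,2$, and the following property. Take any rule that maps $N$ samples at each of $z_1,z_2$ to a probability measure $\tilde P$. For some member of the family and some nonrandom set $E$,
$$P(E\mid z_0)=0\qquad\text{and}\qquad\mathbb E\tilde P(E)>1/5 .$$

Twice the empirical law at $z_1$ minus the empirical law at $z_2$ has error $O(N^{-1/2})$ on any fixed set. That estimate is signed, so we need a way to combine signed estimates across agents.

## IV. Finite Propagation and Value Representation

### A. Influence of one agent

**Lemma 4.** Under (A1) and either benchmark, (B3) holds with
$$L=\sum_{t=1}^H\gamma^{t-1}D_{t(\kappa_\pi+1)}.$$

*Proof.* We use a finite-propagation coupling, as in [1]. We claim that if $s,s'$ agree outside $U$, then
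$$|V_h^*(s)-V_h^*(s')|\le\sum_{t=1}^{H-h}\gamma^{t-1}|\mathcal N^{t(\kappa_\pi+1)}(U)|.$$
Under (B1), compare the two states at the same action. Under (B2), couple the actions to agree outside $\mathcal N^{\kappa_\pi}(U)$. In both cases, rewards and transition factors agree outside $\mathcal N^{\kappa_\pi+1}(U)$. Couple the successors to agree there, and use backward induction on $h$. ∎

### B. A game representation of the continuation value

Fix a reference state $s^\circ$ and a function $F$ with differences at most $W$. For joint states $x,y$, define the slices
$$g_i^{x,y}(u)=F(x_{<i},u,y_{>i})-F(x_{<i},s_i^\circ,y_{>i}).$$
Each slice has absolute value and oscillation at most $W$. Replacing the coordinates of $y$ by those of $x$ one at a time shows that
$$B(x,y):=F(x)-\sum_ig_i^{x,y}(x_i)=F(y)-\sum_ig_i^{x,y}(y_i). \tag{3}$$
For a product probability measure $P$, define the payoff
$$T_P(x,y)=B(x,y)+\sum_iP_ig_i^{x,y}. \tag{4}$$

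The slice $g_i^{x,y}$ depends on neither $x_i$ nor $y_i$. The two forms of (3) therefore give, for all $x$ and $y$,
$$\int T_P(x',y)\,P(dx')=PF=\int T_P(x,y')\,P(dy').$$
Thus either player can force the payoff $PF$ by playing $P$, while (4) involves each $P_i$ only through one expectation.

We next restrict the players to sampled states. Given two batches of samples $Y_{ij}^m\in\mathcal S_i$, where $m=1,2$ and $j\le N$, put
$$\mathcal X=\prod_i\{s_i^\circ,Y_{i1}^1,\dots,Y_{iN}^1\},\qquad \mathcal Y=\prod_i\{s_i^\circ,Y_{i1}^2,\dots,Y_{iN}^2\}. \tag{5}$$
All game values below are taken on $\mathcal X\times\mathcal Y$.

**Theorem 1 (Sampled game).** Let the $Y_{ij}^m\sim\nu_{ij}^m$ be independent, and fix $U\subseteq[n]$. Suppose that, for $i\notin U$ and $m=1,2$, there are nonrandom real weights with
$$\sum_j(\alpha_{ij}^m)^2\le q_i,\qquad \Big\|P_i-\sum_j\alpha_{ij}^m\nu_{ij}^m\Big\|\le\beta_i .$$
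For every $u>0$, with probability at least $1-6(N+1)^ne^{-u}$,
$$|\operatorname{val}T_P-PF|\le W\Big(2|U|+4\sum_{i\notin U}\beta_i+3\sqrt{u\sum_{i\notin U}q_i}\Big).$$

The proof is in Appendix B. The weights may be negative, and the learner need not know them. Their existence alone gives each player a nearly optimal strategy on the samples.

## V. Algorithm and Critic Analysis

### A. Data and parameters

One round of the algorithm uses $\eta,\delta'\in(0,1)$ and integers $N,\lambda$ satisfying
$$N\ge4/\eta^2,\qquad \zeta\le N^{-1/2},\qquad \lambda\ge C_0\big(p+\log(dHN/\delta')\big). \tag{6}$$
Here $C_0$ is a sufficiently large universal constant. Put $\ell=d\lambda$ and apply Lemma 1. Then $\bar\zeta\le\eta$ and $\ell\ge4$.

For each stage $h$, collect three batches of $N$ transitions $(z_j^m,Y_j^m)$, $m=1,2,3$, observed at time $h$. Every transition comes from its own episode of one behavior policy, which may be a mixture. Let $\bar\rho_h$ be the law of $z_h$ under that policy.

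For a feature map $\varphi$, define its leverage and bonus at stage $h$ by
$$q_h^\varphi(z)=\max_m\ \varphi(z)^\top\Big(\lambda I+\sum_j\varphi(z_j^m)\varphi(z_j^m)^\top\Big)^{-1}\varphi(z),$$
$$b_h^\varphi(z)=\min\{1,\ \ell q_h^\varphi(z)/\eta\}.$$
Write $(\varphi,\varphi')$ for concatenation. The formula $c^\top M^{-1}c=\sup_w\langle c,w\rangle^2/(w^\top Mw)$ gives
$$\max\{b_h^\varphi,b_h^{\varphi'}\}\le b_h^{(\varphi,\varphi')},\qquad b_h^{(\varphi,\varphi)}\le2b_h^\varphi. \tag{7}$$

### B. Regression, test, and backup

A *hypothesis* $\psi\in\Psi$ consists of features $\phi\in\prod_i\Phi_i$ and, under (B2), a policy $\pi\in\Pi$. Let $\psi^*$ consist of the true features and, under (B2), the best policy from (B3).

Fix $\psi$ and set $\hat V_H=0$. At stage $h$, take $F=\hat V_{h+1}$ and form (5) from the first two batches. On the third batch, define
$$\mathcal L_i(\varphi,g)=\min_w\Big\{\sum_j\big(\langle\varphi(z_j^3),w\rangle-g(Y_{ij}^3)\big)^2+\lambda\|w\|^2\Big\},$$
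with minimizer $\hat w_i(\varphi,g)$. The hypothesis *passes* at stage $h$ if
$$\max_{x\in\mathcal X,\,y\in\mathcal Y}\ \sum_i\Big[\mathcal L_i(\phi_i,g_i^{x,y})-\min_{\varphi\in\Phi_i}\mathcal L_i(\varphi,g_i^{x,y})\Big]\le10n\ell W^2. \tag{8}$$

Whether or not it passes, compute
$$\hat T_z(x,y)=B(x,y)+\sum_i\operatorname{clip}_{[-W,W]}\big\langle\phi_i(z),\hat w_i(\phi_i,g_i^{x,y})\big\rangle,$$
$$\hat v_h(z)=\operatorname{val}\hat T_z,\qquad e_h(z)=40W\Big(n\eta+\sum_ib_h^{\phi_i}(z)\Big),$$
$$\hat Q_h(z)=r(z)+\gamma\min_{z'}\big\{\hat v_h(z')+e_h(z')+L\operatorname{Ham}(\phi(z),\phi(z'))\big\}. \tag{9}$$
The minimum is over finitely many values, since its argument depends on $z'$ only through $\phi(z')$.

Under (B1), set $\hat V_h(s)=\max_a\hat Q_h(s,a)$, and let the policy of $\psi$ be greedy. Under (B2), set $\hat V_h(s)=\int\hat Q_h(s,a)\,\pi(da\mid s)$.

If two inputs agree outside $U$, their values in (9) differ by at most $(1+L)|\mathcal N^1(U)|$. Hence every $\hat V_h$ has differences at most $W$, on every sample path.

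**Algorithm 1 (One round).**

1. Collect the $3HN$ transitions.
2. For every $\psi\in\Psi$, compute (9) for $h=H-1,\dots,0$.
3. Discard the hypotheses that fail (8) at some stage.
4. Return the policy of the survivor with the largest $\mu_0\hat V_0$. If none survives, return any benchmark policy.

### C. Critic error

**Theorem 2 (Critic error with unknown features).** Under Sets A–C and (6), the following hold with probability at least $1-\delta'$, simultaneously for all $h$ and $\psi$.

(a) If $\phi=\phi^*$, then $\psi$ passes at stage $h$.

(b) If $\psi$ passes at stage $h$, then for every $z$,
$$|\hat v_h(z)-(P\hat V_{h+1})(z)|\le20W\Big(n\eta+\sum_ib_h^{(\phi_i,\phi_i^*)}(z)\Big).$$

The proof is in Appendix C. The game has at most $(N+1)^{2n}$ entries, but each payoff aggregates $n$ conditionally independent regressions. The union bound therefore costs only $2\log(N+1)$ per agent.

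## VI. Policy Error and Sample Complexity

### A. One round

**Theorem 3 (Policy error).** Assume Sets A–C and (6). Let $\hat\phi$ and $\hat\pi$ be selected by Algorithm 1, and put $b_{h,i}=b_h^{(\hat\phi_i,\phi_i^*)}$. With probability at least $1-2\delta'$,
$$\frac{J^*-J(\hat\pi)}n\le61HW\eta+\frac{60W}n\sum_{h,i}\mathbb E_{\hat\pi}\,b_{h,i}(z_h), \tag{10}$$
and, for all but at most $\eta nH$ pairs $(h,i)$,
$$\bar\rho_h\,b_{h,i}\le\frac{4d\ell}{N\eta}. \tag{11}$$

The proof is in Appendix D. Theorems 2 and 3 use the graph only to bound the differences of $\hat V_h$. They remain valid for any subset of hypotheses that contains $\psi^*$ and satisfies this bound, whichever coordinates the candidates depend on.

### B. Online learning

**Algorithm 2.**

1. Choose any benchmark policy $\pi_0$.
2. For $k=1,\dots,K$, obtain $\pi_k$ from Algorithm 1, using fresh data from the uniform mixture of $\pi_0,\dots,\pi_{k-1}$.
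3. Evaluate each of $\pi_1,\dots,\pi_K$ on $\lceil\log(6K/\delta)/(2\eta^2)\rceil$ fresh episodes, and return the empirical best.

**Theorem 4 (Sample complexity).** Assume Sets A–C and let $\epsilon,\delta\in(0,1)$. With $\Gamma=(dA)^D$ and a sufficiently large universal constant $C_1$, set
$$\eta=\frac{\epsilon}{303HW},\qquad K=\Big\lceil\frac{2\Gamma}\eta\Big\rceil,\qquad \delta'=\frac\delta{3K},$$
$$\lambda=\Big\lceil C_1\Big(p+\log\frac\Gamma{\eta\delta}\Big)\Big\rceil,\qquad N=\Big\lceil\frac{4Kd^2\lambda}{\eta^2}\Big\rceil .$$
If $\zeta\le N^{-1/2}$, then with probability at least $1-\delta$, Algorithm 2 returns $\hat\pi$ with $J^*-J(\hat\pi)\le n\epsilon$. It uses
$$O\Big(\frac{H\Gamma^2d^2\lambda}{\eta^4}\Big)=\widetilde O\Big(\frac{(dA)^{2D}d^2p\,H^5W^4}{\epsilon^4}\Big)$$
episodes. Under (B2), the output belongs to $\Pi$.

The proof is in Appendix E.

**Corollary 1 (General regression classes).** Fix $D$, and assume (A1), (B1), (B3), and Set C. Suppose agent $i$ has a known class of bounded measurable functions of $z_{\mathcal N_i}$ that contains $P_ig$ for every measurable $|g|\le1$. Suppose this class has sup-norm $\tau$-covers of size at most $(e/\tau)^{p_0}$ for all $\tau\in(0,1)$, where $p_0\ge1$. Then
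$$\widetilde O\big(A^{2D}p_0^{2D+4}H^5W^4\epsilon^{-4}\big)$$
episodes suffice for the guarantee of Theorem 4.

*Proof.* Apply Lemma 2 to a $\tau$-cover, with $d=\lceil p_0\log(e/\tau)\rceil$ and $p=d^2$. For fixed $D$, the batch size $N$ is polynomial in $d$ and the other parameters. An inverse-polynomial $\tau$ therefore gives $8d\tau\le N^{-1/2}$, and Theorem 4 applies. ∎

The covering condition holds for bounded Lipschitz parameterizations, such as neural networks with bounded weights, bounded inputs, and Lipschitz activations. The requirement that the class contain every $P_ig$ remains a premise.

**Corollary 2 (Infinite horizon).** Fix $\gamma<1$, $D$, and $\kappa_\pi$, and assume Sets A–C with $\zeta=0$. The infinite-horizon problem can be solved to per-agent accuracy $\epsilon$, with probability $1-\delta$, using a number of episodes polynomial in $d,A,p,1/\epsilon$, and $\log(1/\delta)$. On a graph family with a common subexponential bound on $D_t$, the number is $\widetilde O((dA)^{2D}d^2p\,\epsilon^{-4})$.

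*Proof.* Choose $H=O(\log(2/\epsilon))$ with $\gamma^H/(1-\gamma)\le\epsilon/2$, and apply Theorem 4 at accuracy $\epsilon/2$. Since $D_t\le D^t$, Lemma 4 makes $W$ polynomial in $1/\epsilon$. Under subexponential growth, the series in Lemma 4 converges, so $W$ is bounded. ∎

### C. Gaussian networks with an unknown graph

In model (2), the noise supplies the required coverage.

**Theorem 5 (Random play).** Assume (A1), (B1), (B3), and Set C for an *unknown* graph with neighborhoods of size at most a known $D$, and put $W=D(1+L)$. Let the kernels have the form (2), with known $\sigma$ and arbitrary unknown channels $O_i$. Suppose $f_i$ lies in a known class $\mathcal F_i$ of at most $e^p$ measurable drifts, where $p\ge1$. Each of these drifts is bounded by $B_f$ and depends on at most $D$ agents.

For fixed $A,D,d_S$, and $B_f/\sigma$, and for $\epsilon,\delta\in(0,1)$,
$$\widetilde O\big(pH^4W^3\epsilon^{-3}\big)$$
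episodes with uniformly random actions suffice to find $\hat\pi$ with $J^*-J(\hat\pi)\le n\epsilon$, with probability at least $1-\delta$.

The proof is in Appendix F. If there are $e^{p_0}$ candidate drifts for each choice of neighbors, then $p\le p_0+D\log(n+1)$. The choice $L=\sum_{t\le H}\gamma^{t-1}D^t$ requires no knowledge of the graph.

## VII. Conclusion

On bounded-degree networks, unknown local representations can be learned well enough for globally near-optimal control, with an episode count independent of the number of agents. The argument rests on a game that converts a product expectation into a sum of one-agent predictions. This permits signed regression, aggregate feature testing, and exploration without a model of the next-state densities. The optimal dependence on $\epsilon$ and $W$ remains open, as does the identification of network families on which the game can be solved efficiently.

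## Appendix A. Proofs for Section III

**Lemma 1.** For each candidate, apply John's theorem, within the span of its range, to the closed symmetric convex hull of that range. Pad with zero coordinates if necessary.

For the true candidate, $\|\langle v,\mu_i\rangle\|\le1+\zeta\le2$ on this hull. After the change of coordinates, the hull contains the ball of radius $d^{-1/2}$ in its span. Set the measures in the padded coordinates to zero. Then $\|\langle v,\mu_i\rangle\|\le2\sqrt d\,\|v\|$ for all $v$.

Finally, round each candidate to a net of the unit ball with mesh $1/(2\sqrt{dN})$ and at most $(5\sqrt{dN})^d$ points. This adds at most $N^{-1/2}$ to the error. ∎

**Lemma 2.** Let $v_k$ be the supremum of
$$\big|\det[(P_ig_l)(z_j)]_{j,l\le k}\big|$$
over all inputs $z_j$ and functions $|g_l|\le1$, and let $v_0=1$.

The set of functions $P_ig$ is symmetric and convex. Hence the symmetric convex hull of the columns of any such $d\times d$ matrix is covered by $e^d$ cubes of side $2\tau$. That hull has volume $2^d|\det|/d!$. It follows that $v_d\le w^d$, where $w=ed\tau$.

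Some $k<d$ therefore maximizes $v_k/w^k$ over $0\le k\le d$. For this $k$, we have $v_k>0$ and $v_{k+1}\le wv_k$. Choose a $k\times k$ matrix $M$ of the above form with $|\det M|\ge v_k/2$, and define
$$\mu_{i,l}=\sum_j(M^{-1})_{lj}\,P_i(\cdot\mid z_j).$$
Cramer's rule gives $\|\mu_{i,l}\|\le2$. The Schur complement formula gives, for every $z$ and $|g|\le1$,
$$\Big|(P_ig)(z)-\sum_{l\le k}(P_ig_l)(z)\,\mu_{i,l}g\Big|\le\frac{v_{k+1}}{|\det M|}\le2w .$$
Replace each $P_ig_l$ by its approximant in $\mathcal F_i$, and pad with zero measures. The total error is at most $2w+2k\tau\le8d\tau$. ∎

**Lemma 3.** Put $u=f_i(z)/\sigma$. The density of $N(u,I)$ relative to $N(0,I)$ is $\sum_\alpha u^\alpha\mathrm{He}_\alpha/\alpha!$, where the $\mathrm{He}_\alpha$ are Hermite polynomials. By orthogonality, the terms of degree greater than $R$ have squared $L^2$ norm
$$\sum_{k>R}\|u\|^{2k}/k!\le2^{-R}e^{2\vartheta^2}.$$
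The $L^1$ norm is no larger than the $L^2$ norm. Rescaling and applying $O_i$ cannot increase the norm of a signed measure. ∎

**Proposition 1.** Take the state space $[3N^2]\times\{0,1\}$ and independent uniform bits $\xi_j$. At input $z_k$, draw $j$ uniformly. Output $(j,\xi_j)$ with probability $k/4$, and $(j,1-\xi_j)$ otherwise. This kernel is linear in $(1,k/4)$. The set $E=\{(j,\xi_j)\}_j$ has probability zero at $z_0$.

Samples at $z_2$ are independent of the bits. With probability at least $5/6$, the samples at $z_1$ have distinct first coordinates. On that event, every state has posterior probability at least $1/4$ of belonging to $E$. Thus $\mathbb E\tilde P(E)\ge5/24$ on average over the bits, and hence for some choice of them. ∎

## Appendix B. Proof of Theorem 1

Write $Q=\sum_{i\notin U}q_i$. We first construct a strategy for the row player. Condition on batch 2, and omit the superscript of batch 1.

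*Step 1: A probability measure on the samples.* For $i\in U$, set $\tilde P_i=\delta_{s_i^\circ}$. For $i\notin U$, define
$$\bar\nu_i=\sum_j|\alpha_{ij}|\nu_{ij},\qquad \underline P_i=P_i\wedge\bar\nu_i,\qquad \varrho_i=\frac{d\underline P_i}{d\bar\nu_i}\in[0,1].$$
Since $\bar\nu_i\ge\sum_j\alpha_{ij}\nu_{ij}$, we have $\|P_i-\underline P_i\|\le\beta_i$. The nonnegative random measure
$$R_i=\sum_j|\alpha_{ij}|\,\varrho_i(Y_{ij})\,\delta_{Y_{ij}}$$
has mean $\underline P_i$. Let $\tilde P_i$ be its normalization, or $\delta_{s_i^\circ}$ if $R_i=0$. Then
$$\|\tilde P_i-R_i\|=|R_i1-1|\le\beta_i+|(R_i-\underline P_i)1|. \tag{12}$$
The product $\tilde P=\prod_i\tilde P_i$ is supported on $\mathcal X$.

*Step 2: A telescoping identity.* Fix $y\in\mathcal Y$, and define
$$G_i(t)=\iint\big[F(x_{<i},t,x_{>i})-F(x_{<i},t,y_{>i})\big]\,\tilde P_{<i}(dx_{<i})\,P_{>i}(dx_{>i}).$$
Expand $\tilde PF-PF$ one factor at a time, and use the first form of (3). This gives
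$$\int T_P(x,y)\,\tilde P(dx)-PF=\sum_i(\tilde P_i-P_i)G_i. \tag{13}$$

Each $G_i$ has oscillation at most $2W$. Subtracting a constant does not change (13), so we may assume $G_i(s_i^\circ)=0$. Then $|G_i|\le2W$. The function $G_i$ depends on batch 1 only through agents preceding $i$.

The terms with $i\in U$ contribute at most $2W|U|$. By (12), the absolute value of (13) is therefore at most
$$2W|U|+4W\sum_{i\notin U}\beta_i+2W\sum_{i\notin U}|(R_i-\underline P_i)1|+\Big|\sum_{i\notin U}(R_i-\underline P_i)G_i\Big|. \tag{14}$$

*Step 3: Concentration.* Reveal the samples in lexicographic order of $(i,j)$. The last sum in (14) has martingale differences
$$|\alpha_{ij}|\big[(\varrho_iG_i)(Y_{ij})-\nu_{ij}(\varrho_iG_i)\big].$$
The range of $G_i$ contains zero and $0\le\varrho_i\le1$. Each difference thus lies in an interval of length $2W|\alpha_{ij}|$. By Azuma–Hoeffding, the last term of (14) is at most $W\sqrt{2Qu}$ for every $y$, except with probability $2(N+1)^ne^{-u}$.

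Next, $\sum_{i\notin U}|(R_i-\underline P_i)1|$ is a maximum of at most $2^n$ signed sums. Their independent summands lie in intervals of lengths $|\alpha_{ij}|$. This maximum is at most $\sqrt{Qu/2}$, except with probability $2^ne^{-u}$.

The last two terms of (14) thus total at most $2\sqrt2\,W\sqrt{Qu}$. Let $\mathcal E$ be the error bound in the theorem. With probability at least $1-3(N+1)^ne^{-u}$, the strategy $\tilde P$ secures at least $PF-\mathcal E$ against every column.

*Step 4: The column player.* Reverse the order of the agents, exchange the batches, and use the second form of (3). With the same probability, some strategy on $\mathcal Y$ holds every row to at most $PF+\mathcal E$. Together, the two strategies place $\operatorname{val}T_P$ within $\mathcal E$ of $PF$. ∎

## Appendix C. Proof of Theorem 2

Fix $h$ and $\psi$. Condition on the data of later stages and on all inputs $z_j^m$ of stage $h$. Then $F=\hat V_{h+1}$ is fixed, and the $Y_{ij}^m\sim P_i(\cdot\mid z_j^m)$ are independent. We omit $h$ from the notation and repeatedly use
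$$\sqrt{n\ell Q}\le\tfrac12(n\eta+\ell Q/\eta). \tag{15}$$

*Step 1: The game with true payoffs.* For each attained value $c=(c_i)_i$ of $\phi^*$, fix an input $z_c$ attaining it. Let $\Lambda_i^m$ be the regularized Gram matrix of $\phi_i^*$ on batch $m$. Set
$$\alpha_{ij}^m=c_i^\top(\Lambda_i^m)^{-1}\phi_i^*(z_j^m),\qquad q_i=q^{\phi_i^*}(z_c),\qquad U=\{i:\ell q_i>\eta\}.$$
Then $\sum_j(\alpha_{ij}^m)^2\le q_i$. Moreover,
$$c_i-\sum_j\alpha_{ij}^m\phi_i^*(z_j^m)=\lambda(\Lambda_i^m)^{-1}c_i$$
has norm at most $\sqrt{\lambda q_i}$. By Lemma 1, Theorem 1 applies to $P(\cdot\mid z_c)$ with
$$\beta_i=2\sqrt{d\lambda q_i}+\bar\zeta\big(1+\sqrt{Nq_i}\big)\le\eta+3\sqrt{\ell q_i}.$$
Take $u=n\ell$ and $Q=\sum_{i\notin U}q_i$. By Cauchy–Schwarz, the resulting error is at most $W(2|U|+4n\eta+15\sqrt{n\ell Q})$.

If $\phi^*(z)=c$, each local kernel at $z$ is within $2\eta$ of the kernel at $z_c$. Replacing $z_c$ by $z$ changes both the payoffs and the expectation of $F$ by at most $nW\eta$. Using (15), for every $z$,
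$$|\operatorname{val}T_{P(\cdot\mid z)}-(PF)(z)|\le W\Big(13.5\,n\eta+7.5\sum_ib^{\phi_i^*}(z)\Big). \tag{16}$$
This fails with probability at most $6(N+1)^n(5\sqrt{dN})^{dn}e^{-n\ell}$.

*Step 2: Regression noise.* Condition also on the first two batches, and fix $x,y$. Write $g_i=g_i^{x,y}$ and $w_i^*=\mu_ig_i$. Lemma 1 gives $\lambda\|w_i^*\|^2\le4\ell W^2$.

Let $X_i^\varphi$ be the third-batch design matrix of $\varphi$, and abbreviate $X_i^*=X_i^{\phi_i^*}$. The response vector is $X_i^*w_i^*+\chi_i$, where $\chi_i=\xi_i+\kappa_i$. The entries of the $\xi_i$ are independent, centered, and lie in intervals of length $W$. The deterministic part satisfies $\|\kappa_i\|^2\le NW^2\bar\zeta^2\le\ell W^2$.

Let $\operatorname{pr}_i^\varphi$ be the orthogonal projection onto the column span of $[X_i^\varphi,X_i^*]$. For a fixed tuple $(\varphi_i)_i$, the direct sum of these spans has dimension at most $2dn$. Its unit sphere has a $1/2$-net with at most $5^{2dn}$ points. Azuma–Hoeffding on this net gives
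$$\sum_i\|\operatorname{pr}_i^{\varphi_i}\xi_i\|^2\le2n\ell W^2,$$
except with probability $5^{2dn}e^{-n\ell}$.

Take a union bound over the tuples and over $x,y$. With $S_i=\max_{\varphi\in\Phi_i}\|\operatorname{pr}_i^\varphi\chi_i\|$, we obtain, for all $x,y$,
$$\sum_iS_i^2\le6n\ell W^2. \tag{17}$$
This fails with probability at most $(N+1)^{2n}e^{np}5^{2dn}e^{-n\ell}$.

*Step 3: The test.* For $\varphi\in\Phi_i$, put $\hat w=\hat w_i(\varphi,g_i)$ and $t=X_i^\varphi\hat w-X_i^*w_i^*$. Expanding the square gives
$$\mathcal L_i(\varphi,g_i)-\|\chi_i\|^2\ge\|t\|^2-2S_i\|t\|+\lambda\|\hat w\|^2\ge-S_i^2. \tag{18}$$
On the other hand, evaluating the true features at $w_i^*$ gives
$$\mathcal L_i(\phi_i^*,g_i)-\|\chi_i\|^2\le4\ell W^2. \tag{19}$$
The excess loss of $\phi_i^*$ is thus at most $4\ell W^2+S_i^2$. Summing and using (17) proves (a).

*Step 4: Payoff error.* Suppose $\psi$ passes, and let $E_i$ be the $i$th summand of (8). Define $\theta_i=(\hat w_i(\phi_i,g_i),-w_i^*)$. Let $M_i$ be the regularized third-batch Gram matrix of $(\phi_i,\phi_i^*)$.

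Apply (18) with $\varphi=\phi_i$, together with (19) and $2S_i\|t\|\le\|t\|^2/2+2S_i^2$. We obtain
$$\theta_i^\top M_i\theta_i=\|t\|^2+\lambda\|\hat w\|^2+\lambda\|w_i^*\|^2\le2E_i+12\ell W^2+4S_i^2.$$
Hence $\sum_i\theta_i^\top M_i\theta_i\le56n\ell W^2$.

At any input $z$, the clipped prediction of $(P_ig_i)(z)$ has error at most
$$\min\Big\{2W,\ W\eta+\big(q^{(\phi_i,\phi_i^*)}(z)\,\theta_i^\top M_i\theta_i\big)^{1/2}\Big\}.$$
Use the first bound for agents with $\ell q^{(\phi_i,\phi_i^*)}(z)>\eta$. For the others, use the second bound, Cauchy–Schwarz, and (15). Since $\sqrt{56}<7.5$,
$$\max_{x,y}|\hat T_z-T_{P(\cdot\mid z)}|\le W\Big(4.75\,n\eta+3.75\sum_ib^{(\phi_i,\phi_i^*)}(z)\Big).$$
Adding (16), and using (7) and the Lipschitz property of $\operatorname{val}$, proves (b).

*Step 5: Probability.* There are $H$ stages and at most $e^{2np}$ hypotheses. The total failure probability is at most
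$$He^{2np-n\ell}\Big[6(N+1)^n(5\sqrt{dN})^{dn}+(N+1)^{2n}e^{np}5^{2dn}\Big].$$
Since $\ell=d\lambda$, condition (6) makes this at most $\delta'$ for every $n\ge1$. ∎

## Appendix D. Proof of Theorem 3

Work first on the event of Theorem 2.

*Step 1: Optimism.* The hypothesis $\psi^*$ survives. By (7), it satisfies $\hat v_h+e_h\ge P\hat V_{h+1}$. By (1), (B3), and (A2), for all $z,z'$,
$$(PV_{h+1}^*)(z)\le(PV_{h+1}^*)(z')+L\operatorname{Ham}(\phi^*(z),\phi^*(z'))+nL\eta .$$
Substituting these two inequalities in (9) and using backward induction gives
$$\hat V_h\ge V_h^*-(H-h)nW\eta$$
for $\psi^*$. The selected hypothesis therefore satisfies $\mu_0\hat V_0\ge J^*-HnW\eta$.

*Step 2: Bellman residual.* For the selected hypothesis, take $z'=z$ in (9). Theorem 2(b) and (7) give
$$\hat Q_h(z)-r(z)-\gamma(P\hat V_{h+1})(z)\le60W\Big(n\eta+\sum_ib_{h,i}(z)\Big).$$
Along an episode of $\hat\pi$, the expected discounted sum of the left side telescopes to $\mu_0\hat V_0-J(\hat\pi)$. Together with Step 1, this proves (10).

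*Step 3: Bonus on the data distribution.* Fix $h,i$, and $\varphi\in\Phi_i$. Put $u=(\varphi,\phi_i^*)$, $\Sigma=\int uu^\top d\bar\rho_h$, and $\bar\Lambda=\lambda I+N\Sigma$.

Conjugate an empirical regularized Gram matrix by $\bar\Lambda^{-1/2}$, and split its regularizer into $\lambda$ equal deterministic terms. Every summand has norm at most $2/\lambda$, and the sum has mean $I$. By matrix Chernoff, all three Gram matrices dominate $\bar\Lambda/2$ for every $\varphi\in\Phi_i$, except with probability
$$6de^{p-\lambda/16}\le\eta\delta'.$$
When they do,
$$\int q_h^u\,d\bar\rho_h\le2\operatorname{tr}(\bar\Lambda^{-1}\Sigma)\le4d/N,$$
which gives (11). By Markov's inequality, at most $\eta nH$ pairs $(h,i)$ fail, except with probability $\delta'$. ∎

## Appendix E. Proof of Theorem 4

We have $H\le1/\eta$, $d\le\Gamma$, and $\log(dHN/\delta')\le\log\lambda+O(\log(\Gamma/(\eta\delta)))$. Thus (6) holds when $C_1$ is large enough. Applying Theorem 3 conditionally on earlier rounds, its conclusions hold in all $K$ rounds with probability at least $1-2\delta/3$.

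*Step 1: Domination on one neighborhood.* Among the finitely many values of $\phi_j^*$, choose a basis of their span with maximal volume. Let $z^{(1)},\dots,z^{(k)}$, $k\le d$, be inputs attaining it. By Cramer's rule, every value of $\phi_j^*$ has coefficients in $[-1,1]$ in this basis.

Let $\nu_j$ be the average of the measures $P_j(\cdot\mid z^{(l)})$. Then, for every $z$,
$$\|(P_j(\cdot\mid z)-d\nu_j)_+\|\le(d+1)\bar\zeta\le2d\bar\zeta .$$
For $h\ge1$, the law of the state on $\mathcal N_i$ is a mixture of products of these kernels. Under any policy, it is therefore at most $d^D\prod_{j\in\mathcal N_i}\nu_j$ plus a measure of mass at most $2dD\bar\zeta$. For $h=0$, this law does not depend on the policy.

Under either benchmark, including the actions costs a factor of at most $A^D$. Also,
$$2dD\bar\zeta\le 2D\eta/\sqrt{K\lambda}\le\eta,$$
because $\Gamma\ge D$ and $1/\eta\ge303D$.

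Consequently, for each $(h,i)$ there is a probability measure $\nu$ with the following property. If $\rho_k$ is the law of $z_{\mathcal N_i}$ at time $h$ under $\pi_k$, then $\rho_k'=\rho_k\wedge\Gamma\nu$ satisfies $\|\rho_k-\rho_k'\|\le\eta$.

*Step 2: New mass is limited.* Fix $(h,i)$, and identify each $\rho_k'$ with its density relative to $\nu$. Define
$$E_k=\Big\{\rho_k'>\sum_{l<k}\rho_l'\Big\}.$$
At a point lying in some $E_k$ with $k\le K$, let $k^*$ be the last such index. At that point,
$$\sum_k\rho_k'\mathbf 1_{E_k}\le\sum_{l\le k^*}\rho_l'\le2\rho_{k^*}'\le2\Gamma .$$
Integration gives $\sum_{k=1}^K\rho_k'(E_k)\le2\Gamma$.

*Step 3: Averaging.* The bonus $b=b_{h,i}$ of round $k$ takes values in $[0,1]$ and depends only on $z_{\mathcal N_i}$. If (11) holds for this pair, then
$$\rho_kb\le\eta+\rho_k'(E_k)+\sum_{l<k}\rho_lb\le\eta+\rho_k'(E_k)+\frac{4Kd\ell}{N\eta}\le2\eta+\rho_k'(E_k).$$
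The exceptional pairs have proportion at most $\eta$. The average of $\rho_kb$ over rounds, stages, and agents is therefore at most $3\eta+2\Gamma/K\le4\eta$. By (10), some $\pi_k$ has per-agent error at most $301HW\eta$.

*Step 4: Selection and count.* A per-agent return lies in $[0,H]$. By Azuma–Hoeffding, all $K$ final estimates are accurate within $H\eta$ with probability at least $1-\delta/3$. The returned policy then has per-agent error at most $303HW\eta=\epsilon$.

The rounds use $3HKN=O(H\Gamma^2d^2\lambda/\eta^4)$ episodes, which dominates the cost of the final evaluation. ∎

## Appendix F. Proof of Theorem 5

*Step 1: Hypotheses.* Form $\Phi_i$ from $\mathcal F_i$ using Lemma 3 with degree $R$. Retain only those tuples of drifts in which each agent affects at most $D$ drifts. The true tuple is retained.

Each agent also affects at most $D$ rewards. Every $\hat V_h$ therefore has differences at most $D(1+L)=W$, and Theorem 3 applies. Each bonus $b_{h,i}$ depends on a set $I$ of at most $2D$ agents.

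*Step 2: Coverage.* Let $\rho$ and $\bar\rho$ be the laws of $z_I$ at time $h$ under an arbitrary policy and under random play, respectively.

For $h\ge1$, both state marginals arise by applying the same channels to mixtures of Gaussians. After division by $\sigma$, each agent's mean has norm at most $\vartheta$. We have
$$1+\chi^2\big(N(u,\mathrm{Id})\,\|\,N(u',\mathrm{Id})\big)=e^{\|u-u'\|^2}.$$
Joint convexity and data processing thus bound $1+\chi^2$ between the state marginals by $e^{4\vartheta^2|I|}$. For $h=0$, the state marginals coincide.

Including the actions costs a factor of at most $A^{|I|}$. Hence
$$\int\Big(\frac{d\rho}{d\bar\rho}\Big)^2d\bar\rho\le\Gamma_2:=\big(Ae^{4\vartheta^2}\big)^{2D}.$$
By Cauchy–Schwarz, $\rho b\le\sqrt{\Gamma_2\,\bar\rho b}$ for every $b$ with values in $[0,1]$.

*Step 3: Parameters.* Take
$$\eta=\frac{\epsilon}{181HW},\qquad\delta'=\frac\delta2,\qquad\lambda=\Big\lceil C_1\Big(p+\log\frac{d\,\Gamma_2}{\eta\delta}\Big)\Big\rceil,\qquad N=\Big\lceil\frac{4\Gamma_2d^2\lambda}{\eta^3}\Big\rceil .$$
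With $A,D,d_S,\vartheta$ fixed, $N$ is polynomial in $R$, while the error in Lemma 3 decreases exponentially in $R$. Some $R=O(\log(p/(\eta\delta)))$ therefore gives $\zeta\le N^{-1/2}$. Then (6) holds and $d$ is polylogarithmic.

By (11) and Step 2, $\mathbb E_{\hat\pi}b_{h,i}\le\eta$ for all but an $\eta$ proportion of the pairs. Inequality (10) bounds the per-agent error by $181HW\eta=\epsilon$. The number of episodes is $3HN=\widetilde O(pH^4W^3\epsilon^{-3})$. ∎
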